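# Characteristic imsets for chain graphs and maximal ancestral graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Studený, Hemmecke and Lindner (2010) represented each Bayesian network structure by a 0-1 vector, the *characteristic imset*, in which every score equivalent and decomposable criterion is affine. We extend this result to maximal anterial graphs, a family containing all LWF chain graphs and all maximal ancestral graphs. The extended imset is a 0-1 vector, represents the Markov equivalence class uniquely, and agrees with the original on acyclic directed graphs. Its affine functions are exactly the score equivalent criteria that decompose over the strongly connected blocks of a graph, and no shorter vector makes all of these affine. They include the exact BIC for regular Gaussian and for strictly positive discrete models. For chain graphs the entries have a closed form in terms of moral graphs. Their number is then asymptotically optimal even for BIC alone, if each of the $n$ variables takes $2^{n-1}$ values.

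## 1 Introduction

Score-based learning of a graphical model looks for a graph $G$ with the highest value $\mathcal Q(G,D)$ of a quality criterion on a database $D$. Two properties of the criterion help the search. It is *score equivalent* if Markov equivalent graphs receive the same value, and *decomposable* if it is a sum of local terms.

For acyclic directed graphs, Studený, Hemmecke and Lindner (2010) introduced a vector $c_G$ indexed by sets $A$ of at least two nodes. They proved that it is a 0-1 vector, with $c_G(A)=1$ iff some node of $A$ has all the others as parents. It represents the equivalence class uniquely, and it can be read off any equivalent chain graph without flags. Every score equivalent decomposable criterion is an affine function of it, so learning becomes a linear program. The converse of the last statement also holds (Cussens, Haws and Studený, 2017).

Several extensions have followed. Kashimura and Takemura (2015) built standard imsets for chain graphs from prime subgraphs and their triangulations. Hu and Evans (2020; 2022) and Andrews et al. (2022) gave a unique 0-1 representative, indexed by sets, for maximal ancestral graphs without undirected edges. Johnson and Semnani (2025) treated directed graphs with cycles. These works do not extend the affine representation of the Bayesian information criterion (BIC). The integer program of Chen, Dash and Gao (2021) does optimize Gaussian BIC over ancestral graphs, but its variables describe individual graphs rather than equivalence classes.

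We extend the characteristic imset so that it remains a unique 0-1 representative and still makes the criteria affine. The extension covers all maximal anterial graphs. Its entries are indexed by certain *prime* equivalence classes over subsets of the nodes. For acyclic directed graphs only complete graphs occur as primes, so sets suffice as indices there. In general they do not: Gaussian BIC is not affine in the vector of Hu and Evans, and for undirected graphs with many variables and large sample spaces, no vector indexed by sets makes BIC affine.

Section 2 collects definitions and auxiliary results. Section 3 defines the imset and determines its affine functions. Section 4 shows that it determines the equivalence class. Section 5 treats chain graphs and ancestral graphs separately and proves the two negative statements above.

## 2 Basic concepts

### 2.1 Graphical concepts

A graph has a finite node set $N$, with $n=|N|$, and at most one edge between two nodes. An edge is a *line* $u-v$ (two tails), an *arrow* $u\to v$, or an *arc* $u\leftrightarrow v$ (two arrowheads). We write $u\ast\!\!\to v$ for an edge with an arrowhead at $v$. The induced subgraph for $A$ is $G_A$. The set $pa(A)$ consists of the nodes outside $A$ with an arrow into $A$.

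Write $u\preceq_G v$ if some path from $u$ to $v$, possibly trivial, has a tail at the earlier end of each edge. Put $an_G(A)=\{u:\ u\preceq_G v\text{ for some }v\in A\}$, and call $A$ *anterior* if $A=an_G(A)$.

The graph is *anterial* (Sadeghi, 2016) if $u\ast\!\!\to v$ implies $v\not\preceq_G u$. An edge $uv$ then has a tail at $u$ iff $u\preceq_G v$. Conversely, this rule turns any undirected graph with a preorder on its nodes into an anterial graph. *Chain graphs* are the anterial graphs without arcs. *Ancestral graphs* are those in which no line meets an arrowhead.

A *component* is a maximal set connected by lines, and a *district* is a maximal set connected by lines and arcs. A *block* is a maximal strongly connected set, where lines and arcs may be traversed both ways. A component or block is *terminal* if no arrow leaves it.

For a district $\Delta$, let $\partial\Delta=\{u:\ u\ast\!\!\to v\text{ for some }v\in\Delta\}$. The *moral graph* $G^m$ is the undirected graph joining two nodes if they are adjacent in $G$ or lie in a common set $\partial\Delta$. Distinct nodes $a,b$ lie in a common $\partial\Delta$ iff they are joined by a *collider walk*
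$$a\ast\!\!\to v_1,\ v_2,\ \dots,\ v_k\leftarrow\!\!\ast\, b,\qquad k\ge1,$$
whose inner edges are lines or arcs. Nodes may repeat on such a walk.

We write $G^m_A$ for $(G_A)^m$. This graph grows with $A$. The following fact is immediate from the definitions.

**(F)** Let $T$ be a terminal component, contained in the district $\Delta$. Every edge of $G^m$ at $T$ is an edge of $G$ or lies within $\partial\Delta$. All neighbours of $T$ in $G^m$ outside $T$ belong to $\partial\Delta$.

### 2.2 Markov equivalence

For disjoint sets $X,Y,Z$, we say that $Z$ *separates* $X$ from $Y$ in $G$ if it does so in the undirected graph $G^m_W$, where $W=an_G(X\cup Y\cup Z)$. This is the LWF criterion for chain graphs (Frydenberg, 1990) and m-separation for ancestral graphs (Richardson and Spirtes, 2002). For general anterial graphs it is the moralization form of the criterion of Sadeghi (2016), and we take it as the definition.

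Two graphs are *equivalent* if they have the same separations. An anterial graph is *maximal* if any two non-adjacent nodes $a,b$ can be separated. This means that they remain non-adjacent in $G^m_{an_G(a,b)}$. Every chain graph is maximal. A *class* is an equivalence class of maximal anterial graphs, and $[G]$ is the class of $G$.

### 2.3 Largest graph

Frydenberg (1990) introduced the largest chain graph of an equivalence class. Meek and Sadeghi (2026) characterized equivalence for a family containing all maximal anterial graphs, extending Zhao, Zheng and Liu (2005), and gave a canonical graphical representative. The lemmas of this subsection belong to that line of work. We prove them in the form we need.

For anterial graphs with the same adjacencies, write $G\le G'$ if every tail of $G$ is a tail of $G'$.

**Lemma 1.** *Let $G\le G'$ satisfy the condition*

$(\ast)$ *no non-adjacent nodes $a,b$ are joined by a collider walk of $G$ inside $an_{G'}(a,b)$.*

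*Then $G^m_A=(G')^m_A$ for all $A$, and $G,G'$ are maximal and equivalent.*

*Proof.* Write $\preceq'$ for $\preceq_{G'}$.

*Step 1: a collider walk of $G$ from $a$ to $b$ with node set $A$ gives an edge $ab$ of $(G')^m_A$.* We use induction on its length and may assume that $a,b$ are non-adjacent. By $(\ast)$, $G'_A$ has a terminal component $T$ containing neither $a$ nor $b$. Let $\Delta$ be its district in $G'_A$, and let $t$ be the first node of the walk in $T$.

The walk reaches $t$ through an arrowhead of $G'$, hence of $G$. Its part from $a$ to $t$ is therefore a single edge or a shorter collider walk. So $at$ is an edge of $(G')^m_A$, and $a\in\partial\Delta$ by (F). Likewise $b\in\partial\Delta$.

*Step 2: a shortest collider walk of $G'_A$ between two given nodes is a collider walk of $G$ with the same lines.* Consider a maximal run of lines on it,
$$s_0\ast\!\!\to s_1-\dots-s_k\leftarrow\!\!\ast\, s_{k+1}.$$
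All edges of $G'$ between a given node and $s_1,\dots,s_k$ carry the same marks. Since the walk is shortest, $s_0,\dots,s_k$ and $s_1,\dots,s_{k+1}$ are therefore chordless paths.

Suppose that a line of the run has an arrowhead in $G$, say one pointing towards $s_{k+1}$. Then $G$ contains a subpath $s_p\ast\!\!\to s_{p+1}-\dots-s_q\leftarrow\!\!\ast\, s_{q+1}$ with $1\le p<q\le k$. Let $U$ be its node set. By Step 1, $s_ps_{q+1}$ is an edge of $(G')^m_U$. This is impossible, because the only edge of $G'_U$ at $s_p$ is the line to $s_{p+1}$.

Steps 1 and 2 give $G^m_A=(G')^m_A$. Together with $(\ast)$, this gives maximality.

*Step 3: equivalence.* Separations of $G'$ hold in $G$, because $an_G\subseteq an_{G'}$. For the converse, let $V$ be anterior in $G$ but not in $G'$. We enlarge $V$ inside $an_{G'}(V)$ so that it stays anterior in $G$ and all separations of $G^m_V$ persist. Repeating this proves the claim.

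Among the nodes $u\notin V$ adjacent to some $v\in V$ with $u\preceq' v$, choose a $\preceq_G$-minimal one. In $G$ we have $v\ast\!\!\to u$. Let $T$ be the component of $u$ in $G$. It is disjoint from $V$.

A parent $w\notin V$ of $T$ would be joined to $v$ by a collider walk through $T$. By $(\ast)$ it would be adjacent to $v$, contrary to the choice of $u$. So $V\cup T$ is anterior in $G$, and $T$ is terminal in $G_{V\cup T}$. By (F), it remains to show that nodes $x,y\in V$ adjacent in $G^m_{V\cup T}$ are adjacent in $G^m_V$.

We may assume that $x,y$ are non-adjacent in $G$. Take a shortest collider walk of $G'_{V\cup T}$ from $x$ to $y$. We are done if it avoids $T$, so let it first meet $T$ at $t$. By Step 2, it does not reach $t$ along a line. Let $x=s_0,s_1,\dots,s_h$ be the nodes before $t$ which it leaves along an edge other than a line. Let $i$ be least such that $s_j\preceq' v$ for all $i<j\le h$.

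All nodes after $s_i$, up to and including $t$, are $\preceq' v$. The successor of $s_i$ is not $\preceq' s_i$, so $v\not\preceq' s_i$. Follow the walk from $s_i$ to $t$, continue through $T$ to $u$, and end at $v$. This is a collider walk of $G$, so $s_i$ is adjacent to $v$ by $(\ast)$. In $G'$ this edge has an arrowhead at $v$. If $i>0$, it is an arc, by the choice of $i$.

Hence the initial part of the walk can be diverted from $s_i$ to $v$. Doing the same from $y$ and joining the two parts at $v$ gives a collider walk of $G'_V$ from $x$ to $y$. □

If $G,H$ have the same adjacencies, let $G\vee H$ be the graph given by the preorder that $\preceq_G$ and $\preceq_H$ generate.

**Lemma 2.** *Maximal anterial graphs $G,H$ over $N$ are equivalent iff the following holds.*

$(\dagger)$ *If $a,b\in W$ are separated by $W\setminus\{a,b\}$ in one of the graphs, then they are non-adjacent in $F^m_{an_F(W)}$, where $F$ is the other graph.*

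*In that case they have the same adjacencies, and both $G\le G\vee H$ and $H\le G\vee H$ satisfy $(\ast)$.*

*Proof.* Equivalence clearly implies $(\dagger)$. Assume $(\dagger)$, and let $a,b$ be non-adjacent in one graph, say $G$. Start from $an_G(a,b)$ and apply $an_H$ and $an_G$ alternately. By $(\dagger)$, we reach a set $W$, anterior in both graphs, such that $a,b$ are non-adjacent in $G^m_W$ and in $H^m_W$. So the adjacencies agree, and $W\supseteq an_{G\vee H}(a,b)$. This gives $(\ast)$ for both pairs, and Lemma 1 applies. □

Call $P\subseteq N$ *initial* in $G$ if every edge between $P$ and $N\setminus P$ is an arrow out of $P$. In that case let $G^P$ be the anterial graph obtained by replacing $G_P$ with the complete undirected graph.

**Lemma 3.** *Let $\mathcal G$ be a class and let $G,H\in\mathcal G$.*

(i) *$\mathcal G$ has a largest member $G^*$, and $G\le G^*$ satisfies $(\ast)$. Every anterial graph between $G$ and $G^*$ belongs to $\mathcal G$.*

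(ii) *$G_A$ and $H_A$ are maximal and equivalent, and $G^m_A=H^m_A$.*

(iii) *If $P$ is initial in $G$ and in $H$, then $G^P$ and $H^P$ are maximal and equivalent. If, moreover, the nodes of $P$ are pairwise adjacent, then $G^P\in\mathcal G$.*

*Proof.* By Lemma 2, $\mathcal G$ is closed under $\vee$. Condition $(\ast)$ is preserved when $G'$ is replaced by a graph between $G$ and $G'$, and when induced subgraphs are taken. This gives (i) and (ii).

For (iii), note that $P$ is initial in $J=G\vee H$. A collider walk of $G^P$ has its inner nodes outside $P$, so it is a collider walk of $G$. The relations $u\preceq v$ with $u\notin P$ are the same in $J^P$ as in $J$. Hence $G^P\le J^P$ satisfies $(\ast)$. If the nodes of $P$ are pairwise adjacent, a collider walk of $G$ between non-adjacent nodes also has its inner nodes outside $P$. So $G\le G^P$ satisfies $(\ast)$. □

### 2.4 Quality criteria

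The *local graph* $G\langle B\rangle$ of a block $B$ has node set $B\cup pa(B)$. Its edges are those inside $B$ and the arrows into $B$. A criterion is *score equivalent* if it is constant on classes, and *decomposable* if
$$\mathcal Q(G,D)=\sum_{B\text{ block of }G}q(G\langle B\rangle,D)\tag{1}$$
for some function $q$. For a fixed database and acyclic directed graphs, this is the usual notion. Decomposability over chain components or over districts implies (1).

We consider strictly positive distributions on finite sample spaces, and centred regular Gaussian distributions in which each variable is a vector of fixed length. In the Gaussian case the sample second-moment matrix is assumed positive definite.

Let $\mathcal M(G)$ be the set of distributions of the chosen kind that satisfy all separations of $G$ as conditional independences. Let $\mathsf{MLL}(G,D)$ be the supremum of the log-likelihood over $\mathcal M(G)$. For a database of length $\ell$, put
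$$\mathsf{BIC}(G,D)=\mathsf{MLL}(G,D)-\tfrac12\dim\mathcal M(G)\,\log\ell,$$
using the dimension of $\mathcal M(G)$ as a semi-algebraic set.

**Lemma 4.** *In both settings, $\mathsf{MLL}$ and $\mathsf{BIC}$ are score equivalent and decomposable.*

*Proof.* Score equivalence is clear. By the Hammersley–Clifford theorem (Lauritzen, 1996), $p\in\mathcal M(G)$ iff for every anterior $W$ the marginal $p_W$ *factorizes along* $G^m_W$, that is, is a product of functions on its complete sets.

For $L=G\langle B\rangle$, let $\mathcal F(L)$ be the set of conditional densities $k(x_B\mid x_{pa(B)})$ of the chosen kind with the following property. For every $U$ anterior in $G_B$, the marginal $k(x_U\mid x_{pa(B)})$ factorizes along $L^m_{U\cup pa(U)}$. We show that $\mathcal M(G)$ consists exactly of the products $\prod_Bk_B$ with $k_B\in\mathcal F(G\langle B\rangle)$. Both the supremum and the dimension then split over blocks.

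Given such a product and an anterior set $W$, integrate out $N\setminus W$, taking the blocks in reverse topological order. This leaves $\prod_Bk_B(x_{W\cap B}\mid x_{pa(B)})$, which factorizes along $G^m_W$.

Conversely, let $p\in\mathcal M(G)$. Let $R$ be the union of the blocks preceding $B$, and let $U$ be anterior in $G_B$. Order the components $T_1,\dots,T_h$ of $U$ topologically. The set $W_j=R\cup T_1\cup\dots\cup T_j$ is anterior, and $T_j$ is terminal in $G_{W_j}$.

The conditional density of $T_j$ given $W_j\setminus T_j$ is the product of the factors of $p_{W_j}$ that involve $T_j$, divided by a function of the moral neighbours of $T_j$. By (F), it factorizes along $L^m_{U\cup pa(U)}$. Multiplying over $j$ shows the same for $p(x_U\mid x_R)$. Taking $U=B$ shows that $p(x_B\mid x_R)$ depends on $x_R$ only through $x_{pa(B)}$. Hence it belongs to $\mathcal F(L)$. □

## 3 Characteristic imset

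A terminal block $B$ *spans* if $B\cup pa(B)=N$. It is then the only terminal block. In that case we call $G$ *spanned* and put $G^+=G^{N\setminus B}$.

Suppose that the spanning block is connected by lines. Then $G^m$ has the adjacencies of $G^+$, and every collider walk of $G^+$ has adjacent ends. By Lemma 1,
$$[G^+]=[G^m].\tag{2}$$

For a class $\mathcal G$ over any non-empty node set, we allow two *reduction steps*:

- $\mathcal G\Rightarrow0$, if some member of $\mathcal G$ is not spanned;
- $\mathcal G\Rightarrow[G^+]$, if $G\in\mathcal G$ is spanned and $G^+$ has more edges than $G$.

A class that admits no step is *prime*. Different members of a class can have different blocks, so we must show that the result of the reduction does not depend on the choices made.

Let $T$ be a set such that each edge of $G^*$ between $T$ and $N\setminus T$ is a line or an arrow into $T$. Write $G^*{\downarrow}T$ for the anterial graph obtained by directing these lines into $T$. If $N\setminus T$ is initial in some $G\in\mathcal G$, then $G\le G^*{\downarrow}T\le G^*$, so $G^*{\downarrow}T\in\mathcal G$.

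**Lemma 5.** *All maximal sequences of steps from $\mathcal G$ have the same result. Moreover:*

(a) *If all members are spanned and $(G^*)^+$ has no more edges than $G^*$, then $\mathcal G$ is prime.*

(b) *If $G^*$ is spanned but some member is not, then there is a set $T$, connected by lines, such that $G^*{\downarrow}T\in\mathcal G$ and $T$ does not span.*

*Proof.* Take $G\in\mathcal G$ and a terminal block $B$ of $G$, and put $P=N\setminus B$. Let $T\subseteq B$ be a terminal block of $G_1=G^*{\downarrow}B$. It is also a terminal block of $G_2=G^*{\downarrow}T$. Both graphs belong to $\mathcal G$.

*Claim: $T$ is a terminal block of $G^*$, or $T$ is connected by lines.* If no line of $G^*$ leaves $T$, then $G_2=G^*$. Otherwise take a line $y-x$ with $y\notin T$ and $x\in T$. Suppose that the component of $x$ in $G_2$ is not all of $T$. Since $T$ is a block, $G_2$ then has a collider walk
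$$y\to x-\dots-t\leftarrow\!\!\ast\, z,\qquad z\in T.$$
Its inner nodes are $\preceq_{G^*}y$, so $y$ is adjacent to $z$ by $(\ast)$. This edge has a tail at $y$. Hence $t\preceq_{G^*}y\preceq_{G^*}z$, contradicting $z\ast\!\!\to t$ in $G^*$. This proves the claim.

*Case 1: $T$ spans.* Then $B$ spans too. We show that $G^*$ is spanned and $[G_1^+]=[(G^*)^+]$.

If $T$ is a terminal block of $G^*$, this is Lemma 3(iii). Otherwise $T$ lies in a component $C$ of $G^*$. Every node is anterior to $C$, so no arc meets $C$ and no arrow leaves it. Thus $C$ is a spanning terminal block of $G^*$, and by (2) both classes equal $[G^m]$.

Now $[G^+]=[G_1^P]$ and $(G_1^P)^+=G_1^+$. So $[G^+]$ reaches $[(G^*)^+]$ in at most one step.

*Case 2: $T$ does not span.* Then $\mathcal G\Rightarrow0$. If $G$ is spanned, we also have $[G^+]=[G_1^P]\Rightarrow0$, because $T$ is a non-spanning terminal block of $G_1^P$.

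Suppose in addition that $G^*$ is spanned, with terminal block $B^*$. By the claim, $T$ is connected by lines. No arrow of $G^*$ starts in $T$, whereas one starts at every node outside $B^*$. So the component containing $T$ lies in $B^*$, and $P^*=N\setminus B^*$ is initial in $G_2$. Hence $[(G^*)^+]=[G_2^{P^*}]\Rightarrow0$.

If Case 2 arises for some choice of $G,B,T$, then every step from $\mathcal G$ can be continued to $0$. Otherwise all members are spanned, and every step can be continued to $[(G^*)^+]$. Induction on the number of missing edges gives the uniqueness of the result.

Under the hypothesis of (a), any step could be continued back to $\mathcal G$, which is impossible because steps add edges. Under the hypothesis of (b), Case 2 supplies $T$. □

The result of the reduction of $[G]$ is the *core* of $G$. It is a prime class or $0$. For every initial set $P\ne N$,
$$\operatorname{core}(G^P)=\operatorname{core}(G).\tag{3}$$
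Indeed, the two graphs share a terminal block together with its local graph. Either neither is spanned, or $(G^P)^+=G^+$.

**Definition 1.** Let $\Pi(N)$ be the set of prime classes over sets $A\subseteq N$ with $|A|\ge2$. The *characteristic imset* of a maximal anterial graph $G$ is the vector $c_G\in\{0,1\}^{\Pi(N)}$ given, for $\mathcal K$ over $A$, by
$$c_G(\mathcal K)=1\iff\operatorname{core}(G_A)=\mathcal K.$$

By Lemma 3(ii), $c_G$ depends only on $[G]$.

For example, let $G$ be $a\to x\leftrightarrow y\leftarrow b$. Then $G^+$ has the additional edge $ab$. By Lemma 3(ii), all graphs equivalent to $G^+$ contain $a\ast\!\!\to x\leftrightarrow y\leftarrow\!\!\ast\, b$, so $[G^+]$ is prime. The imset $c_G$ equals 1 at $[G^+]$ and at the complete graphs over $ax$, $xy$, $yb$, $axy$ and $xyb$. It is 0 elsewhere.

We now state the main result. A graph over a subset of $N$ is scored after adding the missing nodes as isolated nodes, and $G^\emptyset$ denotes the graph without edges.

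**Theorem 1.** *Fix a database $D$. A criterion on the maximal anterial graphs over $N$ is score equivalent and decomposable iff it has the form*
$$\mathcal Q(G,D)=\mathcal Q(G^\emptyset,D)+\langle r,c_G\rangle.\tag{4}$$
*The vector $r$ is unique. For a prime class $\mathcal K$ over $A$ and any $K\in\mathcal K$,*
$$r(\mathcal K)=\sum_{U\subseteq A}(-1)^{|A\setminus U|}\,\mathcal Q(K_U,D).\tag{5}$$
*Any vector representation in which all these criteria are affine has at least $|\Pi(N)|$ entries.*

*Proof.* We omit $D$ from the notation.

*Necessity.* Subtract from $q(G\langle B\rangle)$ the terms that the nodes of $B$ would contribute if they were isolated. This lowers $\mathcal Q$ by the constant $\mathcal Q(G^\emptyset)$, so we may assume that isolated nodes contribute $0$.

Define $r(H)$ by the sum in (5) for every maximal anterial graph $H$ over a non-empty $A\subseteq N$. By Lemma 3(ii), it depends only on $[H]$. Möbius inversion gives
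$$\mathcal Q(G)=\sum_{|A|\ge2}r(G_A).$$

Let $B$ be a terminal block of $H$, and put $P=A\setminus B$. Each block of $H_U$ lies in $P$ or in $B$. Hence
$$\mathcal Q(H_U)=\mathcal Q(H_{U\cap P})+f(U),$$
where $f(U)$ is the contribution of the blocks inside $B$. The first term does not depend on $U\cap B$, so it cancels in the alternating sum.

The function $f$ does not depend on the edges inside $P$, so $r(H)=r(H^P)$. If some $y\in P$ is not a parent of $B$, then $f(U)$ does not depend on whether $y\in U$, so $r(H)=0$. Thus $r$ is preserved by both reduction steps, with the convention $r(0)=0$. Therefore $r(G_A)=r(\operatorname{core}(G_A))$, which gives (4).

*Sufficiency.* Constants are decomposable, by taking $q$ proportional to $|B|$. It remains to show that each entry $c_G(\mathcal K)$ is decomposable. Let $\mathcal K$ be over $A$.

Say that a block $B$ *covers* $A$ if $A$ meets $B$ and $A\subseteq B\cup pa(B)$. At most one block covers $A$, since two such blocks would each contain a parent of the other. If $G_A$ is spanned, the block of $G$ containing its terminal block covers $A$. So $c_G(\mathcal K)=0$ unless some block $B$ covers $A$.

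If $B$ covers $A$, then $A\setminus B$ is initial in $G_A$, and $(G_A)^{A\setminus B}$ is determined by $G\langle B\rangle$. By (3), so is $\operatorname{core}(G_A)$. Put $q(G\langle B\rangle)=1$ if $B$ covers $A$ and this core is $\mathcal K$, and $q(G\langle B\rangle)=0$ otherwise. The sum (1) then equals $c_G(\mathcal K)$.

*Uniqueness and minimality.* For each $\mathcal K$ over $A$, extend a member of $\mathcal K$ by isolated nodes. Its imset equals 1 at $\mathcal K$, and all its other non-zero entries belong to proper subsets of $A$. These vectors form a triangular matrix with unit diagonal, and $c_{G^\emptyset}=0$. So the entries and the constant function are linearly independent. Hence $r$ is unique, and the criteria in question form a space of dimension $|\Pi(N)|+1$. □

By Lemma 4, Theorem 1 applies to $\mathsf{MLL}$ and $\mathsf{BIC}$. Maximizing them is therefore a linear program over the 0-1 polytope spanned by the vectors $c_G$. If $|B\cup pa(B)|\le k$ for all blocks, with $k$ fixed, only $O(n^k)$ entries are needed.

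For chain graphs the reduction has a closed form. Call an undirected graph *prime* if no complete set, including the empty one, separates two of its nodes.

**Theorem 2.** *The core of a chain graph $G$ is $[G^m]$ if $G^m$ is prime, and $0$ otherwise. Thus on chain graphs only the entries of prime undirected graphs $K$ can be non-zero, and for $K$ over $A$,*
$$c_G([K])=1\iff G^m_A=K.$$

*Proof.* The blocks of $G$ are its components. If a terminal block $B$ does not span, then $pa(B)$ is a complete separator of $G^m$, and the core is $0$. If it spans, then (2) reduces the claim to the undirected graph $K=G^m$.

Suppose that $K$ has a complete separator $S$. Let $T$ be a connected component of $K_{N\setminus S}$, and direct the lines leaving $T$ into $T$. By Lemma 1, this gives an equivalent chain graph. It is not spanned, so the core is $0$.

Suppose that $K$ is prime. Let $H\in[K]$, so that $H^m=K$, and let $T$ be a terminal component of $H$. By (F), the neighbours of $T$ are pairwise adjacent, so they make up all of $N\setminus T$. Each has an edge with an arrowhead in $T$. The block containing $T$ is therefore terminal and spanning, and the nodes outside it are pairwise adjacent. No reduction step applies. □

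If $G$ is acyclic directed, the neighbours of a sink of $G_A$ are pairwise adjacent in $G^m_A$. So $G^m_A$ is prime iff it is complete, which happens iff some node of $A$ has all the others as parents. Definition 1 thus recovers the original characteristic imset.

Theorem 2 also removes the restriction on flags from the original description: for any chain graph $H$ equivalent to $G$, the entry of $A$ is 1 iff $H^m_A$ is complete. For acyclic directed graphs, moral graphs of induced subgraphs also appear in (Coons, Hollering and Chakrabarty Paul, 2026).

In general, an entry can be computed without listing the members of a class.

**Proposition 1.** *The core of a maximal anterial graph, given by its largest member when it is not $0$, can be computed in polynomial time.*

*Proof.* Condition $(\ast)$ can be tested in polynomial time. To find $G^*$, look for an edge $v\ast\!\!\to u$ such that adding $u\preceq v$ to the preorder of $G$ gives a graph $G'$ satisfying $(\ast)$. Pass to $G'$ and repeat. By Lemmas 1 and 3(i), this stops exactly at $G^*$.

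If some member of the class is not spanned, output $0$. Otherwise repeat with $(G^*)^+$ until no edge is added, and apply Lemma 5(a).

It remains to detect a non-spanned member when $G^*$ is spanned. Fix a component $C$ of $G^*$ and a node $y$. Call a non-empty $T\subseteq C$ *good* if it avoids $y$ and its neighbours and $G^*{\downarrow}T$ belongs to the class. By Lemma 5(b), a non-spanned member exists iff some pair $C,y$ has a good set.

Start with the set $T$ of nodes of $C$, other than $y$ and its neighbours, at which there are only lines and incoming arrows. It contains every good set. If $T$ is non-empty and not good, then $(\ast)$ fails for $G^*{\downarrow}T\le G^*$. Since $G^*$ is maximal, the offending walk uses a redirected line. It can be shortened to a chordless path
$$a\to t_1-\dots-t_k\leftarrow b,\qquad a\in C,\quad t_1,\dots,t_k\in T.$$
No good set $T'$ meets this path, because a maximal run of its nodes in $T'$, with the two flanking nodes, would violate $(\ast)$ for $G^*{\downarrow}T'\le G^*$. Delete $t_1,\dots,t_k$ from $T$ and repeat, until $T$ is good or empty. □

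## 4 Back to the equivalence class

Reduction discards edge marks and adds edges, but the cores of all induced subgraphs together still determine the class.

**Theorem 3.** *Maximal anterial graphs $G,H$ over $N$ are equivalent iff $c_G=c_H$.*

*Proof.* Assume $c_G=c_H$. By Theorem 1 and Lemma 4, the graphs have the same Gaussian $\mathsf{MLL}$, for all databases and all lengths of the vector variables. A Gaussian model is closed in the positive definite cone, and the likelihood has compact superlevel sets. So $\mathsf{MLL}$ equals the unrestricted maximum iff the sample second-moment matrix is a covariance matrix of the model. Hence $\mathcal M(G)=\mathcal M(H)$.

Let $a,b\in W$ be adjacent in $G^m_{an_G(W)}$. We construct a distribution in $\mathcal M(G)$ under which $X_a$ and $X_b$ are dependent given $X_{W\setminus\{a,b\}}$. Then $W\setminus\{a,b\}$ does not separate $a$ from $b$ in $H$. By symmetry this proves $(\dagger)$, and Lemma 2 applies.

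Let $a=w_0,w_1,\dots,w_{k+1}=b$ be an edge ($k=0$) or a collider walk inside $an_G(W)$. Let $F$ be the path on $0,\dots,k+1$ with the same edge marks. If $k=0$, let $(Y_0,Y_1)$ be any regular correlated Gaussian pair. Otherwise define two matrices:

- $\Gamma$ is symmetric, with unit diagonal, the value $1/4$ on the lines and arcs of $F$, and zeros elsewhere;
- $\Lambda_{ji}=1/4$ if $i\ast\!\!\to j$ in $F$, and $\Lambda_{ji}=0$ otherwise.

Put $M=\Gamma-\Lambda$. Both $\Gamma$ and $M$ are strictly diagonally dominant. Let $Y=M^{-1}\varepsilon$, where $\varepsilon\sim\mathcal N(0,\Gamma)$.

An off-diagonal entry $M_{ji}$ is non-zero only if $ij$ is an edge with a tail at $i$. So for $U$ anterior in $F$, the vector $Y_U$ solves the subsystem indexed by $U$. With all matrices restricted to $U$, its precision matrix is
$$M^\top\Gamma^{-1}M=\Gamma-\Lambda-\Lambda^\top+\Lambda^\top\Gamma^{-1}\Lambda.\tag{6}$$
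Since $\Gamma^{-1}$ is block diagonal over districts, the density of $Y_U$ factorizes along $F^m_U$.

For the whole path, the $(0,k+1)$ entry of (6) is $(\Gamma^{-1})_{1k}/16$. This is non-zero, because $1$ and $k$ lie in one district and the inverse of an irreducible positive definite tridiagonal matrix has no zero entry. Thus $Y_0$ and $Y_{k+1}$ are dependent given $Y_1,\dots,Y_k$.

Place $Y_i$ at the node $w_i$. For $1\le i\le k$, choose a shortest path witnessing $w_i\in an_G(W)$. At each successive node of this path, place a copy of the preceding variable plus independent Gaussian noise of variance $\eta>0$. Let $X_v$ consist of all variables placed at $v$, together with one independent standard normal variable.

Let $V$ be anterior in $G$. The set $U=\{i:w_i\in V\}$ is anterior in $F$, and the variables placed in $V$ form initial segments of the chains of copies. The density of $X_V$ is therefore that of $Y_U$, multiplied by factors on nodes and edges of $G_V$. The map $i\mapsto w_i$ sends each edge of $F^m_U$ to a node or an edge of $G^m_V$. Hence the distribution of $X$ belongs to $\mathcal M(G)$.

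Suppose that $X_a$ and $X_b$ were independent given $X_{W\setminus\{a,b\}}$. By weak union, $Y_0$ and $Y_{k+1}$ would be independent given the last variables of the $k$ chains. As $\eta\to0$, their conditional covariance tends to the one given $Y_1,\dots,Y_k$, which is non-zero. So any sufficiently small $\eta$ gives the required distribution. □

## 5 Learning chain graphs and ancestral graphs

A criterion is often specified only on a smaller family of graphs. Theorem 1 remains exact on the following three families. A *directed MAG* is a maximal ancestral graph without lines.

**Corollary 1.** *Theorem 1 holds for criteria defined only on acyclic directed graphs, only on chain graphs, or only on directed MAGs, with $\Pi(N)$ replaced by the prime classes that meet the family.*

*Proof.* Each family is closed under taking induced subgraphs and adding isolated nodes. Each is closed under $G\mapsto G^+$, if the complete part is directed acyclically where necessary. The proof of Theorem 1 therefore applies, provided that the reduction can be carried out on members of the family. For the first two families this was shown in Theorem 2 and the paragraph following it.

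Let $G_0$ be a directed MAG in a non-prime class. Suppose first that $G^*$ is not spanned, or that $(G^*)^+$ has more edges than $G^*$. Take a terminal block $B^*$ of $G^*$, and turn the arcs of $G_0$ between $B^*$ and its complement into arrows into $B^*$. The result is anterial and lies between $G_0$ and $G^*$, so it is an equivalent directed MAG. It has a terminal block inside $B^*$, and thus admits a step.

Otherwise Lemma 5 gives a non-spanning set $T$, connected by lines, with $G_2=G^*{\downarrow}T$ in the class. Let $S$ be its set of parents in $G_2$, and let $K=(G_2)^m_{T\cup S}$.

The graph $K$ is chordal. Indeed, a chordless cycle of length at least four contains at most two nodes of the complete set $S$, and they are consecutive. If $A$ is its node set, the cycle therefore equals $(G_2)^m_A=(G_0)^m_A$. This contradicts (F), applied to a terminal node of $(G_0)_A$.

A chordal graph is complete or has two non-adjacent simplicial nodes (Dirac, 1961). So some $t\in T$ has pairwise adjacent neighbours in $K$. Obtain $G_1$ from $G_0$ by turning all edges at $t$ into arrows into $t$. Then $G_1$ is anterial and $G_1\le G^*$.

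A collider walk of $G_1$ between non-adjacent nodes either avoids $t$ or is $a\to t\leftarrow b$ with $a,b\in S$. It is thus a collider walk of $G_0$ or of $G_2$, and $(\ast)$ holds. So $G_1$ is an equivalent directed MAG, and its terminal block $\{t\}$ does not span. □

We next compare with the vector $h_G$ of Hu and Evans (2022). For a directed MAG, $h_G(A)=0$ iff two nodes of $A$ are separated by a set containing the rest of $A$, and $h_G(A)=1$ otherwise.

**Proposition 2.** *On directed MAGs with four nodes, neither Gaussian $\mathsf{MLL}$ nor Gaussian $\mathsf{BIC}$ is affine in $h_G$ for all databases.*

*Proof.* Let $K$ be $a\to x\leftrightarrow y\leftarrow b$ with the additional arrow $a\to b$. Let $G_0$ be a complete acyclic directed graph. Let $G_1$ and $G_2$ be acyclic directed graphs whose only independences are $x\perp b\mid a$ and $y\perp a\mid b$, respectively. Then
$$h_K+h_{G_0}=h_{G_1}+h_{G_2}.$$
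The numbers of edges, and hence the Gaussian dimensions, satisfy the same identity.

Take data with the second moments of $x=b+e_1$ and $y=a+e_2$. Here $a,b,e_1,e_2$ have unit variance and are uncorrelated, except that $e_1,e_2$ have correlation $\rho$ with $0<\rho<1$. Relative to $G_0$, each of $G_1,G_2$ loses $\frac\ell2\log2$ in log-likelihood.

In the model of $K$, use the residuals $x+\rho a$ and $y+\rho b$. Their covariance matrix has determinant $(1-\rho^2)(4-\rho^2)$, compared with $1-\rho^2$ for $(e_1,e_2)$. So $K$ loses at most $\frac\ell2\log(4-\rho^2)<\ell\log2$, and the identity fails for both criteria. □

For chain graphs, Theorem 2 shows that the number of entries is at most
$$\sum_{A\subseteq N}2^{\binom{|A|}2}=(1+o(1))\,2^{\binom n2}.$$
Theorem 1 shows that they are all needed to cover every score equivalent decomposable criterion. Asymptotically, as many are needed for a single standard criterion.

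**Theorem 4.** *Let each of $n$ variables take $2^{n-1}$ values. Suppose that vectors $z_G\in\mathbb R^d$ are assigned to the undirected graphs over $N$ so that $\mathsf{BIC}(\cdot,D)$ is affine in $z_G$ for every $D$. Then $d\ge(1-o(1))\,2^{\binom n2}$. The same holds for $\mathsf{MLL}$.*

*Proof.* Let $\mathcal B$ be the set of graphs whose complete sets have at most $n/10$ nodes and which stay connected when at most $n/10$ nodes are deleted. Almost all graphs belong to $\mathcal B$: in almost all graphs, complete sets have size $O(\log n)$ and any two nodes have more than $n/10$ common neighbours.

Identify the values of the variable $v$ with binary vectors $(x_{vw})_{w\ne v}$. For $K\in\mathcal B$, let $V_K$ be the binary vector space given by $x_{vw}=0$ for $vw\notin E(K)$ and $\sum_wx_{vw}=0$ for all $v$. For $G\in\mathcal B$, let $V_{K,G}$ be the subspace on which $x_{vw}=x_{wv}$ for all common edges of $K$ and $G$.

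A sum of these last equations vanishes on $V_K$ iff, at each node, it uses all or none of the edges of $K$. Since $K$ is connected,
$$\dim V_{K,G}=\dim V_K-|E(K)\cap E(G)|+\mathbf 1[K\subseteq G].\tag{7}$$

Let $C$ be complete in $G$. We claim that $V_{K,G}$ and its subspace $V_{K,K}$ have the same projection to $C$. A point of the first projection assigns bits consistently to the edges of $K$ meeting $C$, with even sum at each node of $C$. An even number of the remaining nodes then have odd sum. Since $K_{N\setminus C}$ is connected, adding paths that pair up these nodes gives a point of $V_{K,K}$.

Let $D_K$ list each point of $V_{K,K}$ once, and let $u$ be the uniform distribution on $V_{K,G}$. For $p\in\mathcal M(G)$, the function $\log p$ is a sum over complete sets of $G$. By the claim, its average over $D_K$ equals $\mathbb E_u\log p$, which is at most $-\log|V_{K,G}|$. This bound is approached by the distributions proportional to $\epsilon^{\,\text{number of violated equations}}$ as $\epsilon\to0$, and these lie in $\mathcal M(G)$. Hence
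$$\mathsf{MLL}(G,D_K)=-\ell\,(\log2)\,\dim V_{K,G}.$$

By (7), every function $G\mapsto\mathbf 1[K\subseteq G]$ on $\mathcal B$ is a linear combination of the entries of $z_G$, the edge indicators, the constant function and $\dim\mathcal M(G)$. These $|\mathcal B|$ functions are linearly independent, because inclusion is a partial order. So $d\ge|\mathcal B|-\binom n2-2$. □

## Conclusions

Replacing sets by prime classes extends the characteristic imset to all maximal anterial graphs. It remains a unique 0-1 representative, and its affine functions are exactly the score equivalent criteria that decompose over blocks. The vector is long unless the blocks and their parent sets are small, and we do not claim an efficient learning algorithm.

Two questions remain. The first is to find useful inequalities for the new polytope, at least when blocks and parent sets are bounded. The second is to determine the shortest representative for BIC alone on directed MAGs. Gaussian BIC decomposes over districts as well as blocks, so fewer entries may suffice there.

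## References

B. Andrews, G. F. Cooper, T. S. Richardson and P. Spirtes. 2022. The m-connecting imset and factorization for ADMG models. arXiv:2207.08963.

R. Chen, S. Dash and T. Gao. 2021. Integer programming for causal structure learning in the presence of latent variables. arXiv:2102.03129.

J. I. Coons, B. Hollering and N. Chakrabarty Paul. 2026. Polyhedral geometry of degree-bounded characteristic imset polytopes. arXiv:2611.09633.

J. Cussens, D. Haws and M. Studený. 2017. Polyhedral aspects of score equivalence in Bayesian network structure learning. *Mathematical Programming*, 164:285–324.

G. A. Dirac. 1961. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 25:71–76.

M. Frydenberg. 1990. The chain graph Markov property. *Scandinavian Journal of Statistics*, 17:333–353.

Z. Hu and R. J. Evans. 2020. Faster algorithms for Markov equivalence. arXiv:2007.02310.

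Z. Hu and R. J. Evans. 2022. Towards standard imsets for maximal ancestral graphs. arXiv:2208.10436.

J. Johnson and P. Semnani. 2025. Characteristic imsets for cyclic linear causal models and the Chickering ideal. arXiv:2506.13407.

T. Kashimura and A. Takemura. 2015. Standard imsets for undirected and chain graphical models. *Bernoulli*, 21(3):1467–1493.

S. L. Lauritzen. 1996. *Graphical Models*. Clarendon Press.

C. Meek and K. Sadeghi. 2026. Characterizing and identifying separable graphical models. arXiv:2607.01057.

T. S. Richardson and P. Spirtes. 2002. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030.

K. Sadeghi. 2016. Marginalization and conditioning for LWF chain graphs. *Annals of Statistics*, 44(4):1792–1816.

M. Studený, R. Hemmecke and S. Lindner. 2010. Characteristic imset: a simple algebraic representative of a Bayesian network structure. In *Proceedings of the Fifth European Workshop on Probabilistic Graphical Models*, pages 257–265.

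H. Zhao, Z. Zheng and B. Liu. 2005. On the Markov equivalence of maximal ancestral graphs. *Science in China, Series A*, 48:548–562.
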